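# Positivity Implies Global Stability for the Massless-Foot Hopping Map on Deformable Terrain

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lynch, Pusey, Gart, Umbanhowar, and Lynch derived an energy return map for a monopod with a massless foot hopping on plastic ground, and stated two criteria for its fixed point to be globally stable. We give a short proof, based on comparing two chord slopes, that a fixed point of this map is globally stable exactly when the map is nonnegative and has no other fixed point. Their positive-minimum criterion follows for all parameter values, without its eigenvalue hypothesis. Their nonnegative-eigenvalue criterion follows whenever the fixed-point cubic has negative discriminant. They report this property for all physically plausible parameters, and we verify it for every force ratio below $3+2\sqrt2$. An explicit example shows that the eigenvalue criterion is false if the parameters are left unrestricted.

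## I. Introduction

A robot hopping on sand or soil loses energy to the ground on every hop and must replace it with its leg. A steady gait balances these two amounts. Whether the robot returns to that gait after a large disturbance is a global question, which linearization alone cannot answer.

In this paper, we answer that question for the massless-foot model of Lynch et al. [1]. The argument rests on one observation: from any period-two gait, we can compute a touchdown energy at which the robot fails to hop.

### A. Background

The map $\mathcal P$ of [1] sends the kinetic energy at one touchdown to the kinetic energy at the next. A negative value represents a failed hop. Let $\varepsilon^*$ be a fixed point, with eigenvalue $\Lambda=\mathcal P'(\varepsilon^*)$. Theorem 1 of [1] states that, for a massless foot, the basin of attraction of $\varepsilon^*$ is $[0,\infty)$ if either

- $\min\mathcal P>0$ and $|\Lambda|<1$, or
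- $\Lambda\ge0$.

### B. Related Work

On rigid ground, Koditschek and Bühler [2] explained the robustness of hopping through the theory of unimodal maps with negative Schwarzian derivative [3].

On deformable ground, the only earlier argument we know for the theorem above is the one in [1]. It uses the first and second derivatives of the energy loss to determine the shape of $\mathcal P$, and then applies graphical analysis in three cases. As Section IV explains, that argument does not exclude period-two gaits, and the derivative claims fail for some parameters.

We instead use Coppel's principle [4] that, for a continuous self-map of a compact interval, the absence of period two forces every orbit to converge. This principle is a familiar tool in numerical analysis [5] and population dynamics [6]. The Appendix proves the special case we need. From [1], our proof takes only the formula for the map.

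### C. Statement of Contributions

All of our results concern the massless-foot map.

1. We prove that the map has no period-two orbit if it is nonnegative. The proof uses neither the critical points of the map nor the derivatives of the loss.
2. We deduce a necessary and sufficient condition for global stability. It gives the first criterion above without the hypothesis $|\Lambda|<1$, and the second criterion when the fixed-point cubic has negative discriminant.
3. We show that the second criterion cannot hold for all parameters, even if the fixed point is unique and $0<\Lambda<1$.

## II. Hop-to-Hop Energy Map

In this section, we recall the map and rewrite it in terms of foot depth.

### A. Massless-Foot Model

The dimensionless parameters are the injected energy $E>0$, the stiffness ratio $\kappa>0$, and the effective force ratio $\phi\ge1$. In [1], they are written $\varepsilon_{\rm inj}$, $\kappa_{\rm c}$, and $\phi_{\rm eff}$. Force ratios below one give the same map as $\phi=1$.

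After a touchdown with energy $\varepsilon\ge0$, the foot sinks to depth $x$, and energy injection drives it to depth $y$, where

$$
x=1+\sqrt{1+\frac{2\kappa\varepsilon}{1+\kappa}},\qquad
y=x\,\frac{(\kappa\phi^2+2\phi-1)x^2+2E\kappa(2\phi-1)}{(\kappa\phi^2+1)x^2+2E\kappa}. \tag{1}
$$

The map is

$$
\mathcal P(\varepsilon)=\varepsilon+E-\tfrac12y^2. \tag{2}
$$

We write $\mathcal P\ge0$ or $\mathcal P>0$ when the inequality holds on all of $[0,\infty)$.

**Definition 1** (Global Stability). A fixed point $\varepsilon^*\ge0$ is *globally stable* if its basin of attraction is $[0,\infty)$, i.e., the iterates of every $\varepsilon\ge0$ remain nonnegative and converge to $\varepsilon^*$.

Fixed points correspond to solutions $x\ge2$ of $y=\sqrt{2E}$. Clearing the denominator in this equation gives the *fixed-point cubic* in $x$.

**Definition 2** (Regular Parameters). The parameters are *regular* if the fixed-point cubic has negative discriminant, i.e., it has only one real root, counted with multiplicity.

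*Remark.* The remark following this cubic in [1] reports that all physically plausible parameters have this property. In Section IV-A, we prove it whenever $\phi<3+2\sqrt2\approx5.83$.

### B. Depth Coordinates

Define the constants

$$
c=\frac1{1+\kappa\phi^2},\qquad a=1-2c\kappa\phi(\phi-1),\qquad b=\frac1{c(1+\kappa)},\qquad \gamma=\frac2{\sqrt{2E\kappa c}}.
$$

(These $a,b,c$ differ from the coefficients so named in [1].) They satisfy $0<c<1$ and $-1<a\le1$. The scaled depth $r=\gamma x/2$ increases from $\gamma$ to $\infty$ as $\varepsilon$ increases from $0$ to $\infty$. With $U=E/b$, substitution (see Appendix A) gives

$$
\varepsilon=U(r^2-\gamma r),\qquad \mathcal P(\varepsilon)=U\big(F(r^2)-\gamma r\big),\qquad F(q)=\frac{b(1+cq)(1+aq)^2}{(1+q)^2}. \tag{3}
$$

Expanding the numerator $M(q)$ of $F$ in powers of $t=1+q$, we obtain

$$
F(q)=\frac{C_0}{t^2}+\frac{C_1}{t}+C_2+C_3t,\qquad C_3=\frac{a^2}{1+\kappa}<1. \tag{4}
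$$

Evaluating $M(0)+M'(0)$ from both forms gives

$$
C_0+2C_1+3C_2+4C_3=b(1+c+2a)=4-\frac{\kappa(\phi-2)^2}{1+\kappa}\le4. \tag{5}
$$

The shape of $F$ depends on the sign of $a$.

*1) The case $a>0$.* Here $M=C_3(t+\frac1c-1)(t+\frac1a-1)^2$, so $C_0,C_1\ge0$ and $C_2,C_3>0$. By (4), $F$ is convex and $F(q)-q$ is strictly decreasing. The three nonnegative numbers $\frac1c-1,\frac1a-1,\frac1a-1$ have sum $C_2/C_3$ and product $C_0/C_3$. The inequality of arithmetic and geometric means therefore gives

$$
\frac{C_0}{t^2}\le\frac{C_2}{27}\qquad\text{for } t\ge\frac{C_2}{C_3}. \tag{6}
$$

*2) The case $a\le0$.* Put $q_0=1/|a|\in(0,\infty]$. On $[0,q_0)$, $F$ decreases to zero, since $(1+cq)/(1+q)^2$ decreases and $(1+aq)^2$ does not increase. Beyond $q_0$, $F$ increases, since $1+cq$ and $(|a|q-1)/(1+q)$ do. Moreover, $F(q)-\gamma\sqrt q$ is negative at $q_0$ (or for large $q$, if $a=0$). Hence

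$$
a\le0\ \text{ and }\ \mathcal P\ge0\quad\Longrightarrow\quad q_0<\gamma^2,\ \text{ and } F \text{ increases on } [\gamma^2,\infty). \tag{7}
$$

## III. Hop-to-Hop Energy Dynamics

We first reduce both criteria to two properties, uniqueness of the fixed point and $\mathcal P\ge0$. We then show that these two properties imply global stability.

### A. Fixed Points

By (3), the fixed points of $\mathcal P$ correspond to the zeros $q\ge\gamma^2$ of $F(q)-q$.

**Lemma 1.** *If $a>0$ or $\mathcal P>0$, then $\mathcal P$ has at most one fixed point.*

*Proof.* If $a>0$, then $F(q)-q$ is strictly decreasing. If $a\le0$ and $\mathcal P>0$, then $q_0<\gamma^2$ by (7), and $F(q)-q$ is positive at $0$, negative at $q_0$, and positive at $\gamma^2$. It therefore has two zeros below $\gamma^2$. Its numerator is a cubic, so at most one zero remains. ∎

### B. Eigenvalues

**Lemma 2.** *If the parameters are regular and a fixed point $\varepsilon^*\ge0$ has $\Lambda\ge0$, then $a>0$ and $\mathcal P\ge0$.*

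*Proof.* Let $q^*$ correspond to $\varepsilon^*$, and put $h(q)=F(q)-\gamma\sqrt q=\mathcal P/U$. Since $d\varepsilon/dq>0$, we have $h'(q^*)\ge0$, and so $F'(q^*)>0$.

If $a\le0$, this forces $q^*>q_0$. Then $F(q)-q$ has another zero in $(0,q_0)$. The identity $E-\frac12y^2=U(F(q)-q)$ holds for all $x>0$ (Appendix A), so the fixed-point cubic has a second real root, contrary to regularity.

Thus $a>0$ and $h$ is convex. For $q\ge q^*$, convexity gives $h(q)\ge h(q^*)=\varepsilon^*/U\ge0$. For $\gamma^2\le q\le q^*$, we have $F(q)\ge q\ge\gamma\sqrt q$. ∎

### C. Period-Two Gaits

**Proposition 1.** *If $\mathcal P\ge0$, then $\mathcal P$ has no orbit of period two.*

*Proof.* Suppose that $\mathcal P$ exchanges two energies, with scaled depths $\gamma\le r<s$. By (3),

$$
F(r^2)=s^2-\gamma(s-r),\qquad F(s^2)=r^2+\gamma(s-r). \tag{8}
$$

Then $F(r^2)-F(s^2)=(s-r)(r+s-2\gamma)>0$, so $a>0$ by (7). Put

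$$
z=r+s,\qquad p=rs,\qquad S=r^2+s^2,\qquad \Pi=(1+r^2)(1+s^2)=1+S+p^2 .
$$

Consider the chords of $qF(q)$ and $(1+q)F(q)$ between $q=r^2$ and $q=s^2$. By (8), their slopes are $\gamma S/z$ and $\gamma(S+2)/z-1$. We can also compute them from (4), since the chord slopes of $t^{-2}$, $t^{-1}$, and $t^2$ are $-(S+2)/\Pi^2$, $-1/\Pi$, and $S+2$. Equating the results and writing $\nu=\gamma/z-C_3$, we find

$$
\nu S=C_3+C_2+\frac{C_1}{\Pi}+(1-p^2)\frac{C_0}{\Pi^2}, \tag{9}
$$

$$
\nu(S+2)=1+C_2-\frac{C_0}{\Pi}. \tag{10}
$$

We claim that

$$
\nu z^2>C_3+C_2+\frac{C_1}t+\frac{C_0}{t^2}\qquad\text{for all } t\ge\max\{1+z^2,\ C_2/C_3\}. \tag{11}
$$

If $p\ge1$, then $\Pi\ge(1+p)^2\ge4$, so (10) and (5) give

$$
\nu(S+2)\ge1-\tfrac14C_0+C_2\ge C_3+\tfrac74C_2+\tfrac12C_1 .
$$

Since $z^2\ge S+2$ and $t\ge2$, the claim follows from (6).

If $p<1$, then $r<1$, so $F(r^2)\le C_0+C_1+C_2+2C_3\le4$ by (5). Thus $S=F(r^2)+F(s^2)\le8$, and $z^2/S=1+2p/S\ge1+p/4$. Also $\Pi\le1+z^2\le t$. All terms on the right of (9) are nonnegative, so

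$$
\nu z^2\ge C_3+\Big(1+\frac p4\Big)C_2+\frac{C_1}t+(1-p^2)\frac{C_0}{t^2}.
$$

The claim again follows from (6), which gives $p^2C_0/t^2<pC_2/4$.

Finally, the quadratic $C_3X^2-\gamma X+\nu z^2$ vanishes at $X=z$. Let $w$ be its larger root. Then $w\ge z>\gamma$, and $w^2$ is at least the product of the roots, which is $\nu z^2/C_3>C_2/C_3$. Taking $t=1+w^2$ in (11) gives

$$
F(w^2)<C_3w^2+\nu z^2=\gamma w .
$$

By (3), $\mathcal P$ is negative at scaled depth $w$, a contradiction. ∎

### D. Basins of Attraction

The following form of Coppel's theorem [4] is proved in Appendix B.

**Proposition 2.** *Let $f:[0,\infty)\to[0,\infty)$ be continuous, with $f(\varepsilon)<\varepsilon$ for large $\varepsilon$. If $f$ has exactly one fixed point and no orbit of period two, then every orbit converges to the fixed point.*

**Theorem 1.** *Let $\varepsilon^*\ge0$ be a fixed point of the massless-foot map (2). Then $\varepsilon^*$ is globally stable if and only if $\mathcal P\ge0$ and $\mathcal P$ has no other fixed point. In particular, $\varepsilon^*$ is globally stable if*

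*(a) $\min\mathcal P>0$, or*

*(b) $\Lambda\ge0$ and the parameters are regular.*

*Proof.* A failed hop or a second fixed point rules out global stability. Conversely, suppose that $\mathcal P\ge0$ and the fixed point is unique. Since $C_3<1$, we have $\mathcal P(\varepsilon)<\varepsilon$ for large $\varepsilon$, so Propositions 1 and 2 give global stability. Part (a) now follows from Lemma 1, and part (b) from Lemmas 1 and 2. ∎

## IV. Discussion

The proof is now complete. In this section, we examine the restriction in Theorem 1(b) and compare our argument with that of [1].

### A. Scope of the Eigenvalue Criterion

The parameters are regular for all $E$ and $\kappa$ if $\phi<3+2\sqrt2$. Indeed, in the variable $Z=\sqrt{2E}/x$, the fixed-point cubic reads

$$
\kappa(Z-\phi)\big(Z^2-(\phi-1)Z+\phi\big)+Z-(2\phi-1)=0 .
$$

For $1\le\phi<3+2\sqrt2$, the quadratic factor is always positive. The left side is therefore negative for $Z<\phi$, and it has positive derivative for $Z\ge\phi$. It thus has exactly one real root, which is simple.

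Some restriction is necessary. Take $E=25/2$, $\kappa=40/9$, and $\phi=13/2$. Then

$$
y=5\,\frac{1798x^3+12000x}{8495x^2+5000},
$$

and the fixed-point cubic is $(2x-5)(899x^2-2000x+1000)$. Its roots are $5/2$ and, approximately, $1.47$ and $0.76$. Only the first is at least $2$, so the map has the unique fixed point $\varepsilon^*=49/64$. Its eigenvalue is

$$
\Lambda=1-y\,\frac{dy}{dx}\,\frac{dx}{d\varepsilon}=1-5\cdot\frac{518}{1859}\cdot\frac{80}{147}\approx0.24 .
$$

However, $\varepsilon=49$ gives $x=10$ and

$$
\mathcal P(49)=\frac{123}2-\frac{25}2\left(\frac{3836}{1709}\right)^2\approx-1.48,
$$

which is a failed hop. The criterion $\Lambda\ge0$ in [1, Theorem 1] is therefore false if it is read as a statement about all parameter values.

*Remark.* Raising $E$ to $200$ in this example multiplies the three roots by four and produces three fixed points. Monotonicity of the loss and uniqueness of the fixed point [1, Lemma 1 and Proposition 1] thus also require a restriction on the parameters.

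### B. Comparison with Graphical Analysis

The argument in [1] infers convergence from the shape of the map: it is convex and positive, has slope less than one, and has a unique fixed point with $|\Lambda|<1$. These properties alone are not sufficient. The map

$$
f(\varepsilon)=\max\{7-3\varepsilon,\ 3-\varepsilon/2,\ \varepsilon/10\}
$$

has all of them, with fixed point $2$ and eigenvalue $-1/2$, yet it exchanges $1$ and $4$. This orbit avoids the corners of $f$ and has multiplier $3/2$, so it persists under a small perturbation that makes $f$ smooth and strictly convex.

A complete proof must therefore use more information about $\mathcal P$. In ours, that information is the pair of inequalities (5) and (6). They replace the derivative analysis of the loss, the classification by critical point, and the hypothesis $|\Lambda|<1$.

## V. Conclusion

For the massless-foot map, a period-two gait can exist only if some touchdown energy leads to a failed hop. Consequently, a fixed point is globally stable exactly when it is unique and no hop fails. A positive minimum guarantees both properties for all parameters, and a nonnegative eigenvalue guarantees both for regular parameters. Our argument does not cover finite foot mass, for which the simulations in [1] exhibit period-two and chaotic gaits.

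## Appendix

### A. Derivation of Equation (3)

Let $q=r^2$, so that $x^2=2E\kappa cq$. Inverting the first formula in (1) gives

$$
\varepsilon=\frac{1+\kappa}{2\kappa}(x^2-2x)=U(r^2-\gamma r).
$$

The remaining computation is valid for every $x>0$. Put $\omega=c\kappa\phi(\phi-1)\ge0$, so that $a=1-2\omega$ and $1-\omega=c(1+\kappa\phi)>0$. The second formula in (1) becomes $y=x(1+2g)$, where

$$
g=\frac{(\phi-1)(1+cq)}{1+q},\qquad 1+g=\frac{\phi\,\big(1+(1-\omega)q\big)}{1+q}.
$$

Since $Uq-\frac12x^2=Ecq$ and $\frac12(y^2-x^2)=2x^2g(1+g)$,

$$
Uq+E-\tfrac12y^2=E(1+cq)\left[1-\frac{4\omega q\big(1+(1-\omega)q\big)}{(1+q)^2}\right]=E(1+cq)\frac{(1+aq)^2}{(1+q)^2}=UF(q).
$$

Subtracting $U\gamma r$ gives the formula for $\mathcal P$.

### B. Proof of Proposition 2

Let $\varepsilon^*$ be the fixed point. The functions $f(\varepsilon)-\varepsilon$ and $f(f(\varepsilon))-\varepsilon$ vanish only at $\varepsilon^*$ and are nonnegative at $0$, so both are positive on $[0,\varepsilon^*)$. The first is negative on $(\varepsilon^*,\infty)$. Hence $[0,K]$ is invariant for every $K\ge\max_{[0,\varepsilon^*]}f$, and all orbits are bounded.

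Let $u$ and $v$ be the least and greatest limit points of an orbit. Every limit point is the image of a limit point, so $u=f(u')$ and $v=f(v')$ for some $u',v'\in[u,v]$. Since $f(u')\le u'$ and $f(v')\ge v'$,

$$
u\le v'\le\varepsilon^*\le u'\le v .
$$

By the intermediate value theorem, $f(e)=u'$ for some $e\in[v',\varepsilon^*]$. Then $f(f(e))=u\le e$, which forces $e=\varepsilon^*$ and hence $u=\varepsilon^*$. It follows that $v'=\varepsilon^*$ and $v=f(v')=\varepsilon^*$. ∎
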